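\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=65pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\gb}{\overline{g}}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\sigb}{\overline{\sigma}}
\newcommand{\sigh}{\widehat{\sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
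\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the weak greedy property\\ for the Monte-Carlo greedy algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Blel, Ehrlacher and Leli\`evre~\cite{BEL}:
a greedy algorithm driven by empirical variances is, with high probability, a weak greedy
algorithm, provided that the sample sizes satisfy explicit lower bounds. The proof rests on one
deterministic inequality, which bounds the loss incurred in a greedy step by a multiple of the
Wasserstein distance between the sampled law and its empirical measure. This inequality holds for
every sample and at every iteration, the first included. It requires neither the solution of an
empirical least-squares problem nor any control of a Gram matrix. The theorem follows under its
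original hypotheses and with its original constants.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the analysis, carried out in~\cite{BEL}, of the reduced basis
variance reduction method of Boyaval and Leli\`evre~\cite{BL}.

\medskip

The setting is as follows. One needs the mean of a random variable $f_\mu(Z)$ for many values of a
parameter $\mu$, and one uses as control variates the linear combinations of a few snapshots
$f_{\mu_1}(Z),\dots,f_{\mu_n}(Z)$. Each new snapshot is taken where the residual variance is largest.
Exact variances being unavailable, the $n$-th choice is made with the empirical variances of $M_n$ fresh
samples. The main result of~\cite{BEL}, Theorem~3.6 there, gives lower bounds on the $M_n$ under which,
with probability at least $1-\delta$, every selected snapshot has a true residual norm at least $\gamma$
times the largest possible one. The convergence rates of weak greedy algorithms~\cite{Binev,DPW}
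then apply.

\medskip

The proof in~\cite{BEL}, which is the only one we know of, goes through four lemmas and treats the first
iteration separately. For the later iterations, it estimates the empirical covariances entry by entry,
shows that the empirical Gram matrix is invertible when the sample is accurate enough, bounds the
solutions of the empirical normal equations, and compares four vectors of least-squares coefficients
through a five-term decomposition.

The proof below never looks at an empirical minimizer. Let $V$ be the current reduced space and $\sigh$
its worst-case error. The coefficients of \emph{any} residual $u$, optimal or not, are controlled by
its true norm $\|u\|$. Consequently the empirical variance of $u$ differs from $\|u\|^2$ by at most
$\theta\max(\sigh^2,\|u\|^2)$, where $\theta$ is proportional to the Wasserstein error of the sample.
Now all the residuals of the worst approximated function have norm at least $\sigh$, while the
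orthogonal residual of the selected function has norm at most $\sigh$. Applying the estimate to these
two cases gives the weak greedy inequality with $\gamma^2=1-2\theta$.

\medskip

Let us indicate where the ingredients come from. We keep from~\cite{BEL} the use of the Wasserstein
distance to control empirical means of products of bounded Lipschitz functions, the expansion in the
Gram--Schmidt basis, and the final conditioning argument. Comparing an empirical norm with the true
norm on a whole set of functions is a standard technique for least squares~\cite{CDL}. The closest
instances are the restricted isometry property on sets of residuals of Eigel, Schneider and
Trunschke~\cite{EST} and the analysis of sketched greedy algorithms by Balabanov and Nouy~\cite{BN}.
Measuring the error relatively above a threshold, and absolutely below it, is the localization device
of statistical learning~\cite{BBM}. Our contribution is to observe that, with the threshold $\sigh$,
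such an estimate is immediate here and yields the whole theorem. Two related results concern different
statements: Boyaval~\cite{Boyaval} obtains convergence rates by assuming that the empirical variances
are accurate enough, and Billaud-Friess, Macherey, Nouy and Prieur~\cite{BMNP} prove a weak greedy
property for a bandit selection rule on a discrete training set.

\medskip

Section~\ref{sec:background} fixes the notation and recalls what a weak greedy algorithm is.
Section~\ref{sec:sampling} describes the Monte-Carlo greedy algorithm, states the theorem and proves it.
The proof is entirely contained in Section~\ref{sec:proof}.

\section{Background: control variates and weak greedy algorithms}\label{sec:background}

\subsection{Reduced bases as control variates}

Let $Z$ be a random vector in $\R^d$ with law $\nu$, and let $(f_\mu)_{\mu\in\cP}$ be a family of
continuous functions in $L^2_\nu(\R^d)$. We write $L^2_{\nu,0}(\R^d)$ for the Hilbert space of
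square-integrable functions with mean zero under $\nu$, and $\|\cdot\|$ and $\dist$ for its norm and
distance. Thus $\|g\|^2=\Var[g(Z)]$. Set
$$
g_\mu:=f_\mu-\E[f_\mu(Z)],\qquad \cM:=\{g_\mu,\ \mu\in\cP\}.
$$
If $V$ is a finite-dimensional subspace of $L^2_{\nu,0}(\R^d)$, the best control variate in $V$ leaves
$f_\mu(Z)$ with the variance $\dist(g_\mu,V)^2$. One therefore looks for spaces $V$ which are close to
all of $\cM$. For a sample $\Zb=(Z_k)_{1\le k\le M}$ and a continuous function $f$, we use the notation
$$
\E_{\Zb}(f):=\frac1M\sum_{k=1}^M f(Z_k),\qquad
\Var_{\Zb}(f):=\E_{\Zb}(f^2)-\E_{\Zb}(f)^2 .
$$

\subsection{Weak greedy algorithms}

Suppose that $\cM$ is compact in $L^2_{\nu,0}(\R^d)$. The smallest worst-case error achievable in
dimension $n$ is the Kolmogorov width
$$
d_n(\cM):=\inf_{\dim V=n}\ \sup_{\mu\in\cP}\dist(g_\mu,V).
$$
Given a sequence $(\mu_n)_{n\ge1}$ in $\cP$, put $V_0:=\{0\}$,
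$V_n:=\Span\{g_{\mu_1},\dots,g_{\mu_n}\}$ and $\sigma_n:=\max_{\mu\in\cP}\dist(g_\mu,V_n)$.
The sequence is \emph{weak greedy with parameter $\gamma\in(0,1)$} if
$$
\dist(g_{\mu_n},V_{n-1})\ge\gamma\,\sigma_{n-1}\qquad\text{for all } n\ge1 .
$$
The following result explains the interest of this property. It is needed only for
Corollary~\ref{cor:rates}.

\begin{theorem}[{\cite[Corollary~3.3]{DPW}}]\label{th:DPW}
If $\cM$ is a compact subset of the unit ball, every weak greedy sequence with parameter $\gamma$ satisfies
$\sigma_n\le\sqrt2\,\gamma^{-1}d_m(\cM)^{(n-m)/n}$ for all $1\le m<n$.
\end{theorem}

\section{The Monte-Carlo greedy algorithm}\label{sec:sampling}

\subsection{Description of the algorithm}

Let $(Z^n_k)_{n,k\ge1}$ be independent random vectors with law $\nu$, independent of $Z$.
Iteration $n$ uses the sample $\Zb^n:=(Z^n_k)_{1\le k\le M_n}$. Its size $M_n\in\mathbb N^*$ is a
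measurable function of the past samples $\Zb^{1:(n-1)}:=(\Zb^1,\dots,\Zb^{n-1})$; in particular $M_1$ is
deterministic. Note that the sequence $(Z^n_k)_{k\ge1}$ is independent of $\Zb^{1:(n-1)}$.

\medskip

\noindent\textbf{\underline{MC-greedy algorithm}.} Start from $\Vb_0:=\{0\}$. For $n\ge1$, choose, as a
measurable function of $\Zb^{1:n}$, a parameter
\begin{equation}\label{eq:select}
\mub_n\in\argmax_{\mu\in\cP}\ \inf_{u\in g_\mu+\Vb_{n-1}}\Var_{\Zb^n}(u)
\qquad\text{such that}\quad g_{\mub_n}\notin\Vb_{n-1},
\end{equation}
and set $\Vb_n:=\Span\{g_{\mub_1},\dots,g_{\mub_n}\}$.

\medskip

We denote by $(\gb_n)_{n\ge1}$ the Gram--Schmidt orthonormalization of $(g_{\mub_n})_{n\ge1}$ in
$L^2_{\nu,0}(\R^d)$. The elements of $\Vb_n$ are regarded as continuous functions on $\R^d$, namely as
linear combinations of the selected snapshots. The two quantities to be compared are
$$
\sigh_{n-1}:=\max_{\mu\in\cP}\dist(g_\mu,\Vb_{n-1})
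\qquad\text{and}\qquad
\sigb_{n-1}:=\dist(g_{\mub_n},\Vb_{n-1}).
$$
The first is determined by $\Zb^{1:(n-1)}$, and the second by $\Zb^{1:n}$. Norms of random functions
are always computed with the samples held fixed. Since $Z$ is independent of the samples, they
coincide with the conditional standard deviations $\|\cdot\|_{\Zb^{1:\infty}}$ used in~\cite{BEL}.

\subsection{Statement of the main result}

Write $\|f\|_{\cL}$ for the Lipschitz constant of $f:\R^d\to\R$ and $\|f\|_{L^\infty}$ for the supremum
of $|f|$. The hypotheses are those of~\cite{BEL}.

\medskip

\noindent\textbf{Assumption (A).} For some $\alpha>1$ and $\beta>0$, one has
$\int_{\R^d}e^{\beta|x|^\alpha}\,d\nu(x)<\infty$.

\medskip

\noindent\textbf{Assumption (B).} The set $\cM$ is compact in $L^2_{\nu,0}(\R^d)$, its widths
$d_n(\cM)$ are all positive, and the following constants are finite:
$$
K_2:=\sup_{\mu\in\cP}\|g_\mu\|,\qquad
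K_{\cL}:=\sup_{\mu\in\cP}\|g_\mu\|_{\cL},\qquad
K_\infty:=\sup_{\mu\in\cP}\|g_\mu\|_{L^\infty}.
$$

The sample sizes in the theorem are expressed through the constants of a concentration inequality for
the Wasserstein error
$$
\cT_1(\Zb):=\sup_{\|f\|_{\cL}\le1}\bigl|\E_{\Zb}(f)-\E[f(Z)]\bigr| .
$$
Define $\phi(\kappa):=\kappa^\alpha$ for $\kappa>1$ and, for $0<\kappa\le1$,
$$
\phi(\kappa):=
\begin{cases}
\kappa^2&\text{if } d=1,\\
\bigl(\kappa/\log(2+1/\kappa)\bigr)^2&\text{if } d=2,\\
\kappa^d&\text{if } d\ge3.
\end{cases}
$$

\begin{theorem}[{Fournier and Guillin \cite[Theorem~2, with $p=1$]{FG}}]\label{th:FG}
Under Assumption~(A), there are constants $C,c>0$, depending only on $\nu,d,\alpha,\beta$, such that
for every $M\ge1$, every sample $\Zb$ of $M$ independent vectors with law $\nu$ and every $\kappa>0$,
\begin{equation}\label{eq:FG}
\PP\bigl[\cT_1(\Zb)\ge\kappa\bigr]\le Ce^{-cM\phi(\kappa)} .
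\end{equation}
\end{theorem}

Finally, let $K^0_\infty:=K_\infty$, $K^0_{\cL}:=K_{\cL}$ and, for $n\ge1$,
$$
K^n_\infty:=\max\bigl(K_\infty,\|\gb_1\|_{L^\infty},\dots,\|\gb_n\|_{L^\infty}\bigr),\qquad
K^n_{\cL}:=\max\bigl(K_{\cL},\|\gb_1\|_{\cL},\dots,\|\gb_n\|_{\cL}\bigr).
$$
Here is the statement proved in Section~\ref{sec:proof}.

\begin{theorem}[{Blel, Ehrlacher and Leli\`evre \cite[Theorem~3.6]{BEL}}]\label{th:main}
Suppose that (A) and (B) hold, and take $C,c$ as in Theorem~\ref{th:FG}. Fix $\gamma,\delta\in(0,1)$ and
numbers $\delta_n\in(0,1)$ with $\prod_{n\ge1}(1-\delta_n)\ge1-\delta$. Define
\begin{equation}\label{eq:kappa}
\kappa_0:=\frac{(1-\gamma^2)\,\sigh_0^2}{8K_\infty K_{\cL}},\qquad
\kappa_{n-1}:=\frac{1}{6K^{n-1}_\infty K^{n-1}_{\cL}}
\min\left(\frac1{2(n-1)},\ \frac{(1-\gamma^2)\,\sigh_{n-1}^2}{n\,(9K_2^2+4)}\right)\quad(n\ge2).
\end{equation}
Suppose that each $M_n$ is $\Zb^{1:(n-1)}$-measurable and that, almost surely,
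\begin{equation}\label{eq:size}
M_n\ge\frac{\ln(C/\delta_n)}{c\,\phi(\kappa_{n-1})}\qquad\text{for all } n\ge1 .
\end{equation}
Then the events $\cG_n:=\{\sigb_{n-1}\ge\gamma\,\sigh_{n-1}\}$ satisfy
\begin{equation}\label{eq:concl}
\PP\bigl[\cG_n\bigm|\Zb^{1:(n-1)}\bigr]\ge1-\delta_n\quad\text{a.s. for all } n\ge1,
\qquad\text{and}\qquad
\PP\Bigl[\bigcap_{n\ge1}\cG_n\Bigr]\ge1-\delta .
\end{equation}
That is, with probability at least $1-\delta$, the MC-greedy algorithm produces a weak greedy sequence
with parameter~$\gamma$.
\end{theorem}

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{th:main}, with probability at least $1-\delta$, one has
$\sigh_n\le\sqrt2\,\gamma^{-1}K_2^{m/n}d_m(\cM)^{(n-m)/n}$ for all $1\le m<n$, and hence
$\sigh_{2n}\le\sqrt2\,\gamma^{-1}\sqrt{K_2\,d_n(\cM)}$ for all $n\ge1$.
\end{corollary}

\begin{proof}
On the event $\bigcap_{n}\cG_n$, apply Theorem~\ref{th:DPW} to the rescaled set $\cM/K_2$.
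\end{proof}

\begin{remark}
Theorem~\ref{th:FG} supplies the objects $C$, $c$ and $\phi$ which appear in~\eqref{eq:size}, exactly as
in~\cite{BEL}. The proof uses nothing about them except~\eqref{eq:FG}, so it covers any $C,c>0$ and any
positive $\phi$ for which~\eqref{eq:FG} holds. (For $d=2$, the square in $\phi$ is printed on the
logarithm alone in~\cite[(13)]{BEL}; we have followed~\cite{FG}.)
\end{remark}

\begin{remark}
The proof applies to any run of the algorithm. For completeness, let us check that under (B) a parameter
as in~\eqref{eq:select} exists almost surely. Almost surely, every sample point $x$ belongs to the support
of $\nu$. Averaging over the ball $B(x,\rho)$ then gives
$|w(x)|\le\rho\|w\|_{\cL}+\nu(B(x,\rho))^{-1/2}\|w\|$ for every Lipschitz $w\in L^2_{\nu,0}(\R^d)$ and every
$\rho>0$. So evaluation at $x$ is continuous on the compact set $\cM$, and the criterion
in~\eqref{eq:select} attains its maximum. This criterion is nonnegative and vanishes on
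$\cM\cap\Vb_{n-1}$. As the widths are positive, $\cM\not\subset\Vb_{n-1}$, and some maximizer lies
outside $\Vb_{n-1}$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We first bound the loss in one iteration. This step involves no probability.

\begin{lemma}\label{lem:loss}
Let $n\ge1$ and $L_n:=6K^{n-1}_\infty K^{n-1}_{\cL}\bigl(1+2K_2\sqrt{n-1}\bigr)^2$.
Whatever the sample $\Zb^n$, every $\mub_n$ satisfying~\eqref{eq:select} obeys
$$
\sigh_{n-1}^2-\sigb_{n-1}^2\le L_n\,\cT_1(\Zb^n).
$$
\end{lemma}

\begin{proof}
Write $V$, $\sigh$, $\sigb$, $T$ for $\Vb_{n-1}$, $\sigh_{n-1}$, $\sigb_{n-1}$, $\cT_1(\Zb^n)$, and note
that $0<\sigb\le\sigh\le K_2$. With $\theta:=L_nT/(2\sigh^2)$, we claim that
\begin{equation}\label{eq:key}
\bigl|\Var_{\Zb^n}(u)-\|u\|^2\bigr|\le\theta\max\bigl(\sigh^2,\|u\|^2\bigr)
\qquad\text{for all } u\in\cM+V .
\end{equation}
Indeed, let $u=g_\mu+\sum_{i<n}\lambda_i\gb_i$. Since $u$ has mean zero and
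$\|u^2\|_{\cL}\le2\|u\|_{L^\infty}\|u\|_{\cL}$,
\begin{align*}
\bigl|\Var_{\Zb^n}(u)-\|u\|^2\bigr|
&\le\bigl|\E_{\Zb^n}(u^2)-\|u\|^2\bigr|+\|u\|_{L^\infty}\bigl|\E_{\Zb^n}(u)\bigr|\\
&\le3\,\|u\|_{L^\infty}\|u\|_{\cL}\,T
\ \le\ 3K^{n-1}_\infty K^{n-1}_{\cL}\Bigl(1+\sum_{i<n}|\lambda_i|\Bigr)^2\,T .
\end{align*}
The $\gb_i$ are orthonormal, so $(\sum_{i<n}\lambda_i^2)^{1/2}=\|u-g_\mu\|\le K_2+\|u\|$. By the
Cauchy--Schwarz inequality and $\sigh\le K_2$,
$$
1+\sum_{i<n}|\lambda_i|\le1+\sqrt{n-1}\,\bigl(K_2+\|u\|\bigr)
\le\bigl(1+2K_2\sqrt{n-1}\bigr)\max\bigl(1,\|u\|/\sigh\bigr),
$$
and~\eqref{eq:key} follows.

The lemma asserts that $\sigb^2\ge(1-2\theta)\sigh^2$, so we may assume that $\theta<1$. Choose $\muh$ with
$\dist(g_{\muh},V)=\sigh$, and $r\in g_{\mub_n}+V$ with $\|r\|=\sigb$. Every $u\in g_{\muh}+V$ has
$\|u\|\ge\sigh$, whereas $\|r\|\le\sigh$. Therefore
$$
(1-\theta)\,\sigh^2
\overset{\eqref{eq:key}}{\le}\inf_{u\in g_{\muh}+V}\Var_{\Zb^n}(u)
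\overset{\eqref{eq:select}}{\le}\inf_{u\in g_{\mub_n}+V}\Var_{\Zb^n}(u)
\le\Var_{\Zb^n}(r)
\overset{\eqref{eq:key}}{\le}\sigb^2+\theta\,\sigh^2 . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The thresholds~\eqref{eq:kappa} satisfy $L_n\kappa_{n-1}\le(1-\gamma^2)\sigh_{n-1}^2$. For $n=1$ this is
$6\le8$. For $n\ge2$ it follows from the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:const}
\bigl(1+2K_2\sqrt{n-1}\bigr)^2\le n\,(1+4K_2^2)\le n\,(9K_2^2+4).
\end{equation}
By Lemma~\ref{lem:loss}, the event $\cG_n$ thus occurs whenever $\cT_1(\Zb^n)<\kappa_{n-1}$.
Conditionally on $\Zb^{1:(n-1)}$, the numbers $M_n$ and $\kappa_{n-1}>0$ are fixed, and $\Zb^n$ consists of
$M_n$ independent vectors with law $\nu$. Hence, by~\eqref{eq:FG} and~\eqref{eq:size},
$$
\PP\bigl[\cG_n^{\,c}\bigm|\Zb^{1:(n-1)}\bigr]\le Ce^{-cM_n\phi(\kappa_{n-1})}\le\delta_n .
$$
The events $\cG_1,\dots,\cG_{n-1}$ are determined by $\Zb^{1:(n-1)}$, so
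$\PP[\bigcap_{k\le n}\cG_k]\ge(1-\delta_n)\,\PP[\bigcap_{k<n}\cG_k]$. Iterating and letting $n\to\infty$
gives $\PP[\bigcap_{n\ge1}\cG_n]\ge\prod_{n\ge1}(1-\delta_n)\ge1-\delta$, which completes the proof
of~\eqref{eq:concl}.
\end{proof}

\begin{remark}
The same proof works with the thresholds~\eqref{eq:kappa} replaced by the single expression
$(1-\gamma^2)\sigh_{n-1}^2/L_n$. This equals $\frac43\kappa_0$ for $n=1$ and, by the first inequality
in~\eqref{eq:const}, is at least $\frac94\kappa_{n-1}$ for $n\ge2$.
\end{remark}

\end{document}
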